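# Deconfliction Messages in Multiple Pursuer Multiple Evader Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The border defense game between $N$ pursuers and $N$ slower evaders is studied when each pursuer commits to an evader using its own measurement of the initial state. We ask how many distinct messages must be available to the pursuers in order to avoid conflicting choices. Protocols are deterministic, the players start at distinct points, and guarantees are required on compact sets of states for all sufficiently small measurement errors. First, we seek an arbitrarily good approximation of the Value in the region where the maximizing assignments are feasible. For a common speed ratio, exactly $2N-2$ messages are necessary and sufficient. For arbitrary speeds $4N+1$ suffice, and for $N\ge4$ some speeds require at least $4N-8$. Second, we allow only $k$ messages in the winning region of the pursuers. For all speeds, the optimal worst-case number of evaders that reach the border lies between $\lfloor N/(2k)\rfloor$ and $7\lfloor 4N/k\rfloor$.

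## I. Introduction

Conflicts between teams of pursuers and evaders are commonly analyzed by solving small differential games [1] and then combining the solutions through an assignment problem. This approach is followed in [2]–[4]. Garcia, Casbeer, Von Moll, and Pachter [5] used it to solve the Border Defense Differential Game (BDDG) with pursuers that commit to their initial targets.

Remark 2 of [5] observes that two pursuers can compute the solution separately, except on the dispersal surface, where one of them announces its choice. If both knew exactly the same state, a tie-breaking convention could replace the announcement. It becomes indispensable when their measurements differ, however slightly. This raises the question addressed here: *how long must the announcement be for $N$ pursuers, and how many evaders get through if it is shorter?* Announcing the assignment itself takes $N!$ possible messages.

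Conflicts caused by inconsistent data are well known in decentralized task assignment, where they are removed by further rounds of communication [6], [7]. The recent paper [8] lets duplicate commitments dissipate through the motion of the defenders. The references [9], [10] give communication lower bounds when each agent knows only its own part of the problem. In particular, a broadcast of $\Omega(N)$ bits is needed in [10] even for a constant-factor approximate matching. In the present problem every pursuer knows the whole state approximately.

The closest techniques come from consistent rounding. Nearby points of $\mathbb R^n$ can be rounded to a common point using one of $n+1$ shifted grids [11]. Topological lower bounds for the related notion of list replicability appear in [12], [13]. The rounding method gives $4N+1$ messages for the BDDG, and no novelty is claimed for that argument. However, the pursuers need to agree only on an assignment, not on a rounded state, so these results do not determine what the game requires.

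We determine the exact number, $2N-2$, for a common speed ratio (Theorem 2). We show that arbitrarily small differences in speeds can nearly double it (Theorem 3). We also show that $k\le N/2$ messages let $\Theta(N/k)$ evaders through in the worst case (Theorem 4). All results concern equal team sizes, distinct initial positions, deterministic protocols, and sufficiently small errors.

The problem is formulated in Section II, and two pursuers are considered in Section III. Section IV contains the main results. Examples, extensions, and conclusions follow in Sections V–VII. Two longer proofs are given in the Appendix.

## II. The Game

Pursuers $P_1,\dots,P_N$ and evaders $E_1,\dots,E_N$, with $N\ge2$, have simple motion. The speed ratios satisfy $\alpha_{ij}=v_{E_j}/v_{P_i}\in(0,1)$. The border is the $x$-axis. The state $\mathbf x\in\mathbb R^{4N}$ lists the initial positions, which are pairwise distinct and above the border. Speeds and labels are known to all players.

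Each pursuer commits to one evader and can capture only that evader. Let $d_{ij}$ be the distance between $P_i$ and $E_j$. The lowest point of their Apollonius circle has height
$$y_{ij}(\mathbf x)=\frac{y_{E_j}-\alpha_{ij}^2y_{P_i}-\alpha_{ij}d_{ij}}{1-\alpha_{ij}^2}.\tag{1}$$
If $y_{ij}>0$, then $P_i$ can guarantee capture of $E_j$ at height at least $y_{ij}$, and at no greater height [5]. We assume that a pursuer tracks its evader exactly after commitment.

An *assignment* is a permutation $\sigma$, with payoff $y_\sigma=\sum_i y_{i\sigma(i)}$. It is *feasible* if every term is positive. Let $V=\max_\sigma y_\sigma$. Define two open sets of states:

- $\mathcal R_P$, where some assignment is feasible;
- $\mathcal R_0\subset\mathcal R_P$, where every maximizer of $y_\sigma$ is feasible.

On $\mathcal R_0$, the function $V$ is the Value obtained in [5]. Given $\varepsilon>0$, an assignment is *acceptable* if it is feasible and $y_\sigma>V-\varepsilon$. On a compact subset of $\mathcal R_0$, the second condition implies the first when $\varepsilon$ is small.

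*Protocols.* Pursuer $P_i$ receives a measurement $\mathbf z_i$ with $\|\mathbf z_i-\mathbf x\|<\delta$, where $\|\cdot\|$ is the maximum norm. A *$k$-message protocol* consists of:

- a function $m(\mathbf z_1,\dots,\mathbf z_N)$ with at most $k$ values, each of whose level sets is a Cartesian product of $N$ sets;
- rules by which each $P_i$ selects an evader from $(\mathbf z_i,m)$.

Every deterministic public conversation with at most $k$ possible transcripts has this form [14]. No regularity of the rules is assumed. A *broadcast protocol* is one in which $m$ depends on $\mathbf z_1$ only, so that $P_1$ sends $\lceil\log_2k\rceil$ bits once. Our lower bounds hold for all protocols, and our upper bounds use broadcast protocols.

For given $N$ and speeds, we define two quantities.

- The *deconfliction number* $\kappa$ is the least $k$ with the following property. For every compact $K\subset\mathcal R_0$ and every $\varepsilon>0$, there are $\delta>0$ and a $k$-message protocol whose selections form an acceptable assignment for all $\mathbf x\in K$ and all admissible measurements.
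- The *leakage* $L(k)$ is the least integer $L$ with the following property. For every compact $K\subset\mathcal R_P$, there are $\delta>0$ and a $k$-message protocol under which at most $L$ evaders can reach the border, for all $\mathbf x\in K$ and all admissible measurements.

Let $m(\mathbf x)$ and $\sigma_{\mathbf x}$ denote the message and the selections when every pursuer measures $\mathbf x$ exactly.

**Lemma 1.** *Suppose that a protocol always produces an assignment on $K$. If $\mathbf x,\mathbf x'\in K$, $\|\mathbf x-\mathbf x'\|<\delta$, and $m(\mathbf x)=m(\mathbf x')$, then $\sigma_{\mathbf x}=\sigma_{\mathbf x'}$.*

*Proof.* Let the true state be $\mathbf x$. Give $\mathbf x'$ to $P_i$ and $\mathbf x$ to the other pursuers. By the product property the message is unchanged. The others select as in $\sigma_{\mathbf x}$, so $P_i$ must select the remaining evader. Hence $\sigma_{\mathbf x'}(i)=\sigma_{\mathbf x}(i)$. $\square$

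*The assignment polytope.* We identify assignments with permutation matrices and with perfect matchings. Their convex hull is the polytope $B$ of doubly stochastic matrices. Its nonempty faces are the sets $F(G)$ of matrices supported on $G$, where $G$ is a union of assignments [15]. The directions parallel to $F(G)$ are the edge weights on $G$ that sum to zero at every vertex. Thus, if $G$ has $|G|$ edges and $c$ components,
$$\dim F(G)=|G|-2N+c,\tag{2}$$
which is the cycle rank of $G$.

We also use a standard consequence of Brouwer's theorem: a continuous map of a simplex or cube to itself that sends each facet into itself is onto.

## III. 2 vs. 2 Differential Game

With two pursuers, one bit suffices because $P_1$ can announce its choice. The next theorem shows that the bit is necessary. It is an instance of what Lamport calls Buridan's principle [16], and its construction will be used again.

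**Theorem 1.** *Consider the 2 vs. 2 BDDG with any speed ratios $\alpha_{ij}<1$. There is a compact $K\subset\mathcal R_P$ such that, for every $\delta>0$, every protocol without communication lets an evader reach the border for some state in $K$ and some admissible measurements.*

*Proof.* Place the four players at distinct heights in $[1,2]$ on a vertical line, so close together that all $y_{ij}$ are positive. Let $\Lambda=2/\min\alpha_{ij}$. An evader that runs straight down escapes every pursuer whose initial horizontal distance from it exceeds $\Lambda$.

Define states $\mathbf x(u)$, $u\in[-1,1]$, as follows. For $u\ge0$, move $E_2$ and $P_2$ to the right by $3\Lambda u$. For $u\le0$, move $E_2$ and $P_1$ to the right by $3\Lambda|u|$. The *direct* assignment $P_1E_1,P_2E_2$ is feasible for $u\ge0$, and the *crossed* assignment is feasible for $u\le0$. To capture both evaders, the pursuers must use the direct assignment if $u\ge1/2$ and the crossed assignment if $u\le-1/2$.

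Let $K$ be this path. If both evaders were always captured, Lemma 1 would make $\sigma_{\mathbf x(u)}$ locally constant, and hence constant. This is a contradiction. $\square$

## IV. Multi-Agent Differential Game

We first relate the number of messages to the dimension of a tie between assignments.

**Lemma 2.** *Let $\mathbf x_0\in\mathcal R_0$. Let $Q$ be the convex hull of the gradients $q_\sigma=\nabla y_\sigma(\mathbf x_0)$ of the assignments that are optimal at $\mathbf x_0$. Then $\kappa\ge\dim Q+1$.*

*Proof.* Let $D=\dim Q\ge1$, and let $Z$ be the linear space parallel to $Q$. Choose $\bar q$ in the relative interior of $Q$ and outside the convex hull of any $D$ of the gradients. For some $b>0$,
$$\max_{q\in Q}\langle q-\bar q,\xi\rangle\ge b|\xi|\qquad\text{for all }\xi\in Z.$$
Let $C\subset Z$ be a $D$-dimensional cube centered at zero with small inradius $\rho$. Take $K=\mathbf x_0+C$ and $\varepsilon=\rho^2$. Any assignment acceptable at $\mathbf x_0+\xi\in K$ is optimal at $\mathbf x_0$. By Taylor's theorem it satisfies
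$$\langle q_\sigma-\bar q,\xi\rangle\ge b|\xi|-O(\rho^2).\tag{3}$$
The implied constant does not depend on $\delta$ or on the protocol.

Suppose that a $k$-message protocol succeeds. Triangulate $C$ with simplices of diameter less than $\min(\delta,\rho^2)$. At each vertex $\xi$, set $f(\xi)=q_\sigma-\bar q$ with $\sigma=\sigma_{\mathbf x_0+\xi}$. Extend $f$ linearly over the simplices.

By (3), $\langle f(\xi),\xi\rangle\ge b\rho-O(\rho^2)>0$ on $\partial C$. Brouwer's theorem gives a zero of $f$. By the choice of $\bar q$, a simplex containing this zero has at least $D+1$ different assignments at its vertices. By Lemma 1 it has at most $k$. $\square$

Call a graph $G$ *tight* at a state if there are numbers $a_i,b_j$ with $y_{ij}\le a_i+b_j$ for all pairs, and with equality on $G$. Every assignment contained in a tight graph is optimal. Call $G$ *independent* if the only weights $\omega$ on $G$ that sum to zero at every vertex and satisfy $\sum\omega_{ij}\nabla y_{ij}=0$ are $\omega=0$. Lemma 2 and (2) give the following.

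**Corollary 1.** *If a connected union of assignments $G$ is tight and independent at some state in $\mathcal R_0$, then $\kappa\ge|G|-2N+2$.*

Independence will be checked by an *elimination rule*. Suppose that $\omega$ is known to vanish on all but at most three edges at a player. If the gradients of the remaining $y_{ij}$ with respect to that player's position are affinely independent, then $\omega$ vanishes on those edges too.

**Lemma 3.** *Let $K\subset\mathcal R_0$ be compact, and let $c_{ij}(\mathbf x)$ be continuous costs. Suppose that, at each $\mathbf x\in K$, the assignments of minimum total cost are acceptable and span a face of $B$ of dimension at most $D$. Then, for small $\delta$, a broadcast protocol with $D+1$ messages always produces an acceptable assignment on $K$.*

*Proof.* Define the *regret* $g_{ij}(\mathbf z)$ as the least cost of an assignment containing $(i,j)$, minus the least cost of any assignment. Regrets are continuous. For $t\ge0$ let
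$$G(\mathbf z,t)=\{(i,j):g_{ij}(\mathbf z)\le t\}.$$
This graph is the union of the assignments whose cost is within $t$ of the minimum, so it defines a face of $B$.

Fix $\mathbf x'\in K$. For $\mathbf x$ near $\mathbf x'$ and small $t$, we have $G(\mathbf x,t)\subset G(\mathbf x',0)$. The assignments in the latter graph are the minimizers at $\mathbf x'$, and they remain acceptable at $\mathbf x$. By compactness there is $\gamma>0$ such that, for every $\mathbf x\in K$, the face of $G(\mathbf x,\gamma)$ has dimension at most $D$ and all its assignments are acceptable.

Set $\theta=\gamma/(D+2)$. Choose $\delta$ so that measured and true regrets differ by less than $\theta/4$. The graphs
$$G(\mathbf z_1,0)\subset G(\mathbf z_1,\theta)\subset\dots\subset G(\mathbf z_1,(D+1)\theta)$$
lie in $G(\mathbf x,\gamma)$. Each strict inclusion raises the dimension of the face. Hence $G(\mathbf z_1,m\theta)=G(\mathbf z_1,(m+1)\theta)$ for some $m\in\{0,\dots,D\}$. Pursuer $P_1$ broadcasts the least such $m$.

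No regret measured by $P_1$ lies in $(m\theta,(m+1)\theta]$, and the regrets measured by $P_i$ differ from these by less than $\theta/2$. Therefore
$$G\big(\mathbf z_i,(m+\tfrac12)\theta\big)=G(\mathbf z_1,m\theta)\qquad\text{for every }i.$$
All pursuers adopt the lexicographically first assignment in this common graph. $\square$

### A. Case: Common speed ratio

**Theorem 2.** *Consider the $N$ vs. $N$ BDDG with $N\ge2$ and $\alpha_{ij}=\alpha\in(0,1)$ for all pairs. Then $\kappa=2N-2$, and this number is attained by broadcast protocols.*

*Proof.* By (1),
$$y_\sigma=\frac{1}{1-\alpha^2}\Big(\sum_jy_{E_j}-\alpha^2\sum_iy_{P_i}-\alpha\sum_id_{i\sigma(i)}\Big).\tag{4}$$
The optimal assignments are therefore those of minimum total length.

*Lower bound.* Associate the half-plane $y\ge3$ with $P_1$ and the half-plane $y\le0$ with $E_1$. For $i\ge2$, associate with $P_i$ and $E_i$ the unit discs centered at $(2i\sqrt3,1)$ and $((2i+1)\sqrt3,2)$, respectively. Invert these sets about the point $(0,3/2)$, which belongs to none of them. The result is $2N$ discs with disjoint interiors. Their tangency graph $G$ consists of all pursuer–evader edges at $P_1$ or $E_1$, together with the path
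$$P_2E_2P_3E_3\cdots P_NE_N.$$
Thus $|G|=(2N-1)+(2N-3)=4N-4$.

Place each player at the center of its disc. Translate the configuration upward until all players are above the border and all $y_{ij}$ are positive. Each $d_{ij}$ is at least the sum of the two radii, with equality on $G$. By (1), $G$ is tight.

The graph contains the Hamiltonian cycle $P_1E_1P_2E_2\cdots P_NE_NP_1$. Deleting any pursuer and any evader from this cycle leaves paths with even numbers of vertices. Hence every edge of $G$ lies in an assignment contained in $G$.

Every player other than $P_1$ and $E_1$ has degree at most three. Its neighbors lie in distinct directions, since their discs touch its disc at distinct points. By (1), the corresponding gradients are distinct points of a circle, so they are affinely independent. The elimination rule removes every edge except $P_1E_1$, whose weight then vanishes as well. Corollary 1 gives $\kappa\ge2N-2$.

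*Upper bound.* We use the classical exchange argument, going back to Monge, which shows that optimal routes do not cross. Collinear players can produce overlapping routes, so we first perturb the metric.

Fix $K$ and $\varepsilon$. Choose a smooth $\beta\ge0$ with compact support in $(0,1)$ and $\int\beta=1$. Take $\rho$ so small that the closed discs of radius $\rho$ about the positions $w_1,\dots,w_{2N}$ are disjoint for every state in $K$. Give the plane the complete smooth metric
$$ds=\Big(1+\sum_{l=1}^{2N}\beta\big(|w-w_l|/\rho\big)\Big)|dw|.$$
Let $c_{ij}(\mathbf x)$ be the resulting distance from $P_i$ to $E_j$. It is continuous in $\mathbf x$, and
$$d_{ij}\le c_{ij}\le d_{ij}+4N\rho\max\beta.$$
By (4), all assignments of minimum cost are acceptable when $\rho$ is small.

A shortest path between two players cannot pass through a third. Crossing the third disc through its center costs at least $4\rho$, whereas going around its boundary costs at most $\pi\rho$.

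Fix $\mathbf x\in K$, and let $G$ now be the union of the assignments of minimum cost. Linear programming duality gives $a_i+b_j\le c_{ij}$ for all pairs, with equality on $G$. Draw each edge of $G$ as a shortest path from its pursuer to its evader.

Suppose that the paths of $(i,j)$ and $(i',j')$ meet at a point $w$ other than a common endpoint. Then $w$ is interior to both. Exchanging their portions after $w$ gives two paths of total length
$$c_{ij}+c_{i'j'}=a_i+b_j+a_{i'}+b_{j'}\le c_{ij'}+c_{i'j}.$$
The exchanged paths are therefore shortest paths, so they have no corner at $w$. The two original paths thus have the same direction at $w$ and lie on one geodesic. The first player on this geodesic after $w$ is both $E_j$ and $E_{j'}$. The last player before $w$ is both $P_i$ and $P_{i'}$. Hence $(i,j)=(i',j')$.

It follows that $G$ is planar. A simple connected bipartite planar graph on $n\ge4$ vertices has at most $2n-4$ edges, and so has cycle rank at most $n-3$. Summing over the components that contain cycles gives $\dim F(G)\le2N-3$. Lemma 3 completes the proof. $\square$

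**Remark 1.** If no state in $K$ has three collinear players, one may take $c_{ij}=d_{ij}$. Given $\theta$, each pursuer then solves $O(N^2)$ ordinary assignment problems.

**Remark 2.** A larger additive tolerance does not reduce $\kappa$. A dilation about a point of the border multiplies every $y_{ij}$ by the same factor. Hence, for every $\varepsilon>0$, some compact set defeats all protocols with fewer than $\kappa$ messages, however accurate the sensors are.

### B. Case: Different speeds

We use a continuous version of the shifted grids of [11].

**Lemma 4.** *Let $\Delta>0$, $k\ge1$, $r=\lfloor4N/k\rfloor$, and $\delta\le\Delta/(8k)$. There are $k$ cubical grids $\Gamma_m$ of side $\Delta$ and continuous maps $R_m$ with $\|R_m(\mathbf z)-\mathbf z\|\le\Delta/2$ having the following property. From $\mathbf z_1$ alone one can choose $m$ so that $R_m(\mathbf x)$ and all $R_m(\mathbf z_i)$ lie in the $r$-skeleton of $\Gamma_m$, that is, in cells of dimension at most $r$. If $r=0$, these points coincide.*

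*Proof.* For $m=0,\dots,k-1$, let $W_m=(m/k+\mathbb Z)\Delta$. Round a real number at distance at least $\Delta/(4k)$ from $W_m$ to the midpoint of the two adjacent points of $W_m$. Interpolate linearly on the remaining intervals. Apply this map to each coordinate to obtain $R_m$. Let $\Gamma_m$ be the grid whose vertices have these midpoints as coordinates.

A real number is at distance less than $\Delta/(2k)$ from at most one $W_m$. Choose $m$ for which at most $r$ coordinates of $\mathbf z_1$ are that close. Every other coordinate is rounded to the same midpoint for all points within $\Delta/(4k)$ of $\mathbf z_1$. These points include $\mathbf x$ and all $\mathbf z_i$. $\square$

**Theorem 3.** *Consider the $N$ vs. $N$ BDDG.*

*(a) For all speed ratios $\alpha_{ij}<1$, we have $\kappa\le4N+1$.*

*(b) For $N\ge4$ and any $\alpha\in(0,1)$, there are speeds with all $\alpha_{ij}$ arbitrarily close to $\alpha$ for which $\kappa\ge4N-8$.*

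*Proof.* For (a), apply Lemma 4 with $k=4N+1$ and $\Delta=8k\delta$. All pursuers obtain the same point within $4k\delta$ of $\mathbf x$, and they adopt its lexicographically first maximizing assignment. The functions $y_{ij}$ are Lipschitz. The loss is therefore $O(N^2\delta)$, with a constant depending only on $\max\alpha_{ij}$. Part (b) is proved in Appendix A. $\square$

### C. Case: Limited number of messages

With too few messages the pursuers cannot always agree. The following lemma, proved in Appendix B, confines their disagreement to a small part of the team.

**Lemma 5.** *For every $r\ge0$ there is a continuous map $\lambda$ from the $r$-skeleton of $B$ to $[0,1]^{N\times N}$ such that, for every $\mu$ in that skeleton:*

1. *$\lambda_{ij}(\mu)=0$ whenever $\mu_{ij}=0$;*
2. *at least $N-7r$ different standard unit vectors occur among the rows of $\lambda(\mu)$.*

We also need a standard *extension principle* [17]. Consider a finite polyhedral complex of dimension at most $r$. Suppose that each cell $C$ is given a nonempty $(r-1)$-connected space $Y_C$, with $Y_{C'}\subset Y_C$ whenever $C'\subset C$. Then there is a continuous map sending each $C$ into $Y_C$. It is built one cell at a time, since every sphere of dimension less than $r$ in $Y_C$ can be filled.

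**Theorem 4.** *Consider the $N$ vs. $N$ BDDG with any speed ratios $\alpha_{ij}<1$. For every $k\ge1$,*
$$\Big\lfloor\frac N{2k}\Big\rfloor\le L(k)\le7\Big\lfloor\frac{4N}k\Big\rfloor .$$
*Without communication, $\lfloor N/2\rfloor\le L(1)\le5N/6$.*

*Proof. Lower bound.* Let $n=\lfloor N/2\rfloor$. Form $n$ groups as in Theorem 1, using a common $\Lambda$, and place them at horizontal offsets $5\Lambda,10\Lambda,\dots$. If $N$ is odd, add one feasible pair far away. This defines states $\mathbf x(u)\in\mathcal R_P$ for $u\in[-1,1]^n$.

Say that a group *leaks* if one of its evaders is selected by no pursuer within horizontal distance $\Lambda$. That evader can reach the border. Whether a group leaks at a given state depends only on the selections of its own two pursuers.

Suppose that a $k$-message protocol lets at most $L$ evaders through. Triangulate the cube so finely that, within a simplex, the parameters differ by less than $1/2$ and the states by less than $\delta$. At each vertex $u$, define $f(u)\in\{-1,1\}^n$ as follows. If $|u_g|=1$, set $f_g(u)=u_g$. Otherwise, set $f_g(u)=1$ exactly when the first pursuer of group $g$ selects the first evader of that group under exact measurements. The piecewise linear extension of $f$ sends each facet into itself, so it is onto.

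Let $S$ be a set of vertices of one simplex that have the same message. Take the true state to be $\mathbf x(u^0)$ for some $u^0\in S$. The measurements $\mathbf x(u)$, $u\in S$, may be distributed among the pursuers in any way without changing the message. Call a group *bad* if some choice of these measurements for its two pursuers makes it leak. The choices for different groups can be made simultaneously, so at most $L$ groups are bad.

If group $g$ is not bad, its pursuers select its two evaders for every pair of these measurements. They must therefore use the same pairing throughout $S$. If some $u\in S$ has $u_g=\pm1$, then $\pm u_g^0\ge1/2$, which forces that pairing to be direct or crossed, respectively. Thus $f_g$ is constant on $S$.

Consequently, $f(S)$ lies in a face of the cube of dimension at most $L$. The image of a simplex lies in the convex hull of at most $k$ such faces, which has dimension at most $k(L+1)-1$. Since $f$ is onto,
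$$k(L+1)\ge n+1.\tag{5}$$
Hence $L\ge\lfloor n/k\rfloor=\lfloor N/(2k)\rfloor$.

*Upper bound.* Fix a compact $K\subset\mathcal R_P$. There is $h>0$ such that every state in $K$ has an assignment with all heights at least $h$. Choose $\Delta$ so that each $y_{ij}$ changes by less than $h$ over distance $4\Delta$, and apply Lemma 4.

Let $\Gamma'_m$ consist of the cells of the $r$-skeleton of $\Gamma_m$ that come within $\Delta$ of $K$, together with their faces. Label each vertex with an assignment whose heights are at least $h$ at a nearest point of $K$. For a cell $C$, let $G_C$ be the union of the labels of its vertices. If $C$ contains $R_m(\mathbf x)$ with $\mathbf x\in K$, these nearest points are within $4\Delta$ of $\mathbf x$. Hence $y_{ij}(\mathbf x)>0$ on $G_C$.

The $r$-skeleton of a polytope is $(r-1)$-connected. The extension principle gives a continuous map $\mu^m$ on $\Gamma'_m$ that sends each $C$ into the $r$-skeleton of $F(G_C)$.

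Pursuer $P_1$ broadcasts the index $m$ of Lemma 4. Each $P_i$ then selects a largest entry in row $i$ of
$$\lambda\big(\mu^m(R_m(\mathbf z_i))\big).$$
By uniform continuity, for small $\delta$ these entries differ by less than $1/2$ from their values at $\mathbf x$. If row $i$ at $\mathbf x$ is the $j$th unit vector, then $P_i$ selects $E_j$. Part 1 of Lemma 5 gives $y_{ij}(\mathbf x)>0$, so $E_j$ is captured. By part 2, at most $7r$ evaders get through.

*No communication.* For $k=1$, omit $\lambda$, and let $P_i$ select a largest entry $j(i)$ in row $i$ of $\mu^0(R_0(\mathbf z_i))$. Let $\mu$ be the corresponding matrix at $\mathbf x$, with $n_i$ positive entries in row $i$. By (2), $\sum_in_i\le6N-1$. Therefore
$$\sum_i\max_j\mu_{ij}\ge\sum_i\frac1{n_i}\ge\frac{N^2}{6N-1}>\frac N6 .$$
For small $\delta$, every $\mu_{ij(i)}$ is positive and their sum exceeds $N/6$. Each column of $\mu$ sums to one, so more than $N/6$ different evaders are selected. All of them are captured. $\square$

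**Remark 3.** Inequality (5) has the form of the addition theorem of dimension theory [18], by which a union of $k$ sets of dimension at most $L$ has dimension at most $k(L+1)-1$. Here the number of lost evaders plays the role of dimension.

## V. Examples

*Example 1.* Let $N=100$. Announcing an assignment takes $\lceil\log_2 100!\rceil=525$ bits. For a common speed ratio, Theorem 2 reduces this to 198 possible messages, or 8 bits, and shows that 197 messages do not suffice. For any speeds, Theorem 4 gives a compact subset of $\mathcal R_P$ on which every two-bit protocol can lose at least 12 evaders.

*Example 2.* The bound $\kappa\ge2N-2$ also holds whenever all $2N$ speeds are distinct. Place the players on a vertical line, each at height one plus its speed. Set
$$p_i=1/v_{P_i},\qquad q_j=1/v_{E_j},\qquad s_i=p_iy_{P_i},\qquad t_j=q_jy_{E_j}.$$
For nearby vertical configurations, (1) becomes
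$$y_{ij}=\frac{t_j-s_i}{q_j-p_i}.$$
At the given state every $y_{ij}$ equals one, so all $N!$ assignments are optimal.

A vertical displacement $(\dot s,\dot t)$ changes all payoffs equally only if
$$\dot t_j-\dot s_i=(a_i+b_j)(q_j-p_i)$$
for some $a_i,b_j$. Taking mixed differences gives
$$(a_i-a_1)(q_j-q_1)=(b_j-b_1)(p_i-p_1).$$
Hence $a_i+b_j=c_1(p_i+q_j)+c_2$. The displacement is determined by $c_1$, $c_2$, and one additive constant. Such displacements span at most three of the $2N$ vertical dimensions, so $\dim Q\ge2N-3$ in Lemma 2.

## VI. Extensions

The lower bounds concern guarantees that hold with certainty. Suppose instead that the pursuers share a uniformly random index $m$ in Lemma 4, chosen independently of the state. At most $4N$ indices put a coordinate of $\mathbf x$ at distance less than $\Delta/(2k)$ from $W_m$. The pursuers then agree without communication with probability at least $1-4N/k$.

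Several questions remain open. We have not determined $\kappa$ exactly for unequal speeds, or the best constants in Theorem 4. The accuracy $\delta$ in Theorems 2 and 4 comes from compactness, and no efficient implementation is claimed for the protocol of Theorem 4. Games with more pursuers than evaders, in which two pursuers may cooperate against one evader, are not covered by the polytope $B$ and require further work.

## VII. Conclusions

The communication needed to implement the solution of the $N$ vs. $N$ border defense game from private measurements was analyzed. For a common speed ratio and sufficiently accurate measurements, one broadcast from an alphabet of $2N-2$ messages approximates the Value arbitrarily well on compact subsets of $\mathcal R_0$. No deterministic conversation with fewer transcripts does so on all such sets. For arbitrary speeds and $b$ bits with $2^b\le N/2$, the optimal worst-case number of lost evaders is of order $N2^{-b}$.

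## VIII. Appendix

### A. Proof of Theorem 3(b)

Start from the disc configuration of Theorem 2 with three players per team, pursuer speed $1$, and evader speed $\alpha$. Call $a_i+b_j-y_{ij}$ the *slack* of a pair. We will replace each of $P_1$ and $E_1$ by $n=N-2$ nearby players.

Differentiating (1) gives
$$\partial_\alpha y_{ij}=\frac{2\alpha(y_{E_j}-y_{P_i})-(1+\alpha^2)d_{ij}}{(1-\alpha^2)^2}.$$
Before translating the configuration upward, rotate it so that
$$\partial_\alpha y_{12}\ne\partial_\alpha y_{13},\qquad \partial_\alpha y_{21}\ne\partial_\alpha y_{31}.\tag{6}$$
This excludes only finitely many angles.

*Two families of players.* The three gradients at $P_1$ are affinely independent. By the implicit function theorem, for small $(\eta,t)$ there is a pursuer $P(\eta,t)$ of speed $1+\eta$ whose slacks against $E_1,E_2,E_3$ are $t,0,0$. Its position and its number $a$ depend smoothly on $(\eta,t)$, and $P(0,0)=P_1$. Likewise, there is an evader $E(\zeta,s)$ of speed $\alpha+\zeta$ whose slacks against $P_1,P_2,P_3$ are $s,0,0$.

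The derivative of the position of $P(\eta,t)$ with respect to $\eta$ is nonzero at the origin. Otherwise, differentiating the two zero slacks would contradict (6). The same holds for $E(\zeta,s)$ and $\zeta$.

The slack between $P(\eta,t)$ and $E(\zeta,s)$ equals $t$ when $\zeta=s=0$, and equals $s$ when $\eta=t=0$. Its linear part at the origin is therefore $t+s$.

*Choice of parameters.* Let $\eta_i=\zeta_i=i\rho$ for $i=1,\dots,n$, with $\rho$ small. Consider the simplex
$$\Sigma=\Big\{s\in\mathbb R^n:\ \sum_js_j=0,\ s_j\le\rho\Big\}.$$
For $s\in\Sigma$, let $T_{ij}(s)=-s_j+O(\rho^2)$ be the value of $t$ that gives zero slack between $P(\eta_i,t)$ and $E(\zeta_j,s_j)$. Set $t_i=\max_jT_{ij}$. All slacks between the new players $P(\eta_i,t_i)$ and $E(\zeta_j,s_j)$ are then nonnegative. On the facet $s_j=\rho$ some other coordinate is negative, so $t_i-T_{ij}\ge\rho/2$ for every $i$.

We choose $s$ by a market-clearing argument in the spirit of [19]. Take weights $u_i,u'_j$ at distance less than $1/(2n)$ from one, with equal totals. Choose them generically, so that $\sum_Iu_i=\sum_Ju'_j$ only when $I,J$ are both empty or both full.

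For $0<\gamma<\rho/2$, distribute each $u_i$ among the columns $j$ in proportion to $\max(T_{ij}-t_i+\gamma,0)$. The column sums define a continuous map from $\Sigma$ to the simplex of nonnegative vectors with the given total. It sends the facet $s_j=\rho$ into the facet where coordinate $j$ vanishes. Hence it is onto, and it attains $u'$.

Let $\gamma\to0$ along a convergent subsequence. We obtain $s\in\Sigma$ and a nonnegative matrix with row sums $u_i$ and column sums $u'_j$, supported on pairs of zero slack. Its support is connected by the generic choice of weights. If $J$ is the neighbor set of a nonempty set of rows $I$, then $\sum_Iu_i\le\sum_Ju'_j$, which gives $|I|-|J|<1$. By Hall's theorem the support contains a perfect matching. Extend it to a spanning tree $H$ of the support.

On $H$ we have $t_i+s_j=O(\rho^2)$. Since $H$ is connected and $\sum_js_j=0$, all $t_i$ and $s_j$ are $O(\rho^2)$. The nonzero derivatives found above now show that the new players have distinct positions. For small $\rho$, all pairwise heights remain positive.

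*The graph.* Remove the original $P_1$ and $E_1$. Let $G$ consist of $H$, the edges from every new pursuer to $E_2,E_3$, the edges from every new evader to $P_2,P_3$, and the path $P_2E_2P_3E_3$. This graph is tight and connected, and
$$|G|=(2n-1)+4n+3=6N-10.$$

Take the perfect matching of $H$ together with $P_2E_2$ and $P_3E_3$. Draw an arc from one matched pair to another when the pursuer of the first is adjacent to the evader of the second. Each new pair has arcs to and from both old pairs, so this digraph is strongly connected. Every unmatched edge therefore lies on an alternating cycle, and $G$ is a union of assignments.

Finally, a leaf of $H$ has three edges in $G$. Their gradients are close to those at the original $P_1$ or $E_1$, so they are affinely independent. Eliminating leaves successively removes all edges at the new players. The remaining path carries no nonzero weights with zero vertex sums. Thus $G$ is independent, and Corollary 1 gives $\kappa\ge4N-8$. $\square$

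### B. Proof of Lemma 5

The idea is to switch between the two matchings of a long alternating path by moving a break along it. Only the players next to the break are undecided. Spaces of step functions with few jumps, as in the Hobby–Rice theorem [20], allow this to be done continuously in $r$ parameters.

Let $F=F(G)$ have dimension at most $r$. Each component of $G$ is either a single edge or has minimum degree at least two, because an edge at a vertex of degree one belongs to every assignment in $G$.

Call a vertex a *junction* if it has degree at least three, or if it is the evader of smallest index on some cycle of $G$. Cutting the nontrivial components at their junctions splits them into paths, which we call *threads*.

*Patterns.* Regard each of the $N^2$ possible edges as a unit interval. A *pattern* is a $\{0,1\}$-valued step function on these intervals. Patterns carry the $L^1$ metric. A *break* of a pattern relative to $G$ is either:

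- a jump inside an edge; or
- a vertex of degree two, other than a junction, at which the limits along its two edges are equal.

Let $Y_F$ be the set of patterns that vanish outside $G$, equal one on the single-edge components, and have at most $r$ breaks.

If $F'=F(G')\subset F$, then $Y_{F'}\subset Y_F$. To see this, note that junctions of $G'$ are junctions of $G$, and that single-edge components of $G$ are also components of $G'$. Take a pattern in $Y_{F'}$ and a vertex of degree two in $G$ that is not a junction. If its degree in $G'$ is two, it is a break for both graphs or for neither. If its degree in $G'$ is one, the pattern equals one on one of its edges and zero on the other, so it is not a break.

*Connectivity.* Interchange the values zero and one on every second edge of each thread. This identifies $Y_F$ with the $\{0,1\}$-valued step functions on the disjoint union of the threads that have at most $r$ jumps in total.

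This space is a nonempty finite CW complex. A cell is specified by the initial value and the number of jumps on each thread. The positions of the jumps range over a product of open simplices, and the number of jumps drops on its boundary. Thus the $t$-skeleton consists of the functions with at most $t$ jumps.

Order the threads, and overwrite a function by zero on a growing initial segment. This homotopy adds at most one jump and ends at the zero function. It contracts the $t$-skeleton within the $(t+1)$-skeleton for every $t<r$. By cellular approximation [17], $Y_F$ is $(r-1)$-connected.

The extension principle now gives a continuous map from the $r$-skeleton of $B$ to patterns that sends each $F$ into $Y_F$. Define $\lambda_{ij}(\mu)$ as the integral of the pattern over edge $(i,j)$. For a given $\mu$, let $F(G)$ be the smallest face containing it. Then $G$ is the support of $\mu$, which proves part 1.

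*Counting.* In a nontrivial component of $G$, the sum of $\deg-2$ over the pursuers equals the cycle rank minus one. The same holds for the evaders. Hence at most $r$ evaders have degree at least three. Since $\deg\le3(\deg-2)$ when $\deg\ge3$, the pursuers that are junctions have at most $3r$ neighbors in total.

At most $r$ evaders have the smallest index on some cycle. Indeed, choose one such cycle for each of them. The cycle chosen for $E_j$ contains an edge at $E_j$, and no cycle chosen for a larger index does. These cycles are therefore linearly independent.

Discard the evaders that are junctions or are adjacent to junctions. This removes at most $5r$ evaders. For each break at an evader, discard that evader. For each break at a pursuer or inside one of its edges, discard the neighbors of that pursuer. Each break removes at most two further evaders, so at most $7r$ are discarded altogether.

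Let $E_j$ remain. If it belongs to a single-edge component, the row of its neighbor is the $j$th unit vector. Otherwise $E_j$ and its two neighbors have degree two and are not junctions, and there is no break at these vertices or inside their edges. The pattern is then identically one on exactly one edge $(i,j)$ at $E_j$, and identically zero on the other edge at $P_i$. Row $i$ is again the $j$th unit vector. This proves part 2. $\square$

## References

[1] R. Isaacs, *Differential Games*. Wiley, 1965.

[2] M. Chen, Z. Zhou, and C. J. Tomlin, "Multiplayer reach-avoid games via pairwise outcomes," arXiv:1611.00450.

[3] R. Yan, X. Duan, Z. Shi, Y. Zhong, and F. Bullo, "Matching-based capture strategies for 3D heterogeneous multiplayer reach-avoid differential games," arXiv:1909.11881.

[4] A. Agasti, P. V. Reddy, and B. Bhikkaji, "Optimal role assignment for multiplayer reach-avoid differential games in 3D space," arXiv:2303.07885.

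[5] E. Garcia, D. W. Casbeer, A. Von Moll, and M. Pachter, "Multiple pursuer multiple evader differential games," arXiv:1911.03806.

[6] M. Alighanbari and J. P. How, "Decentralized task assignment for unmanned aerial vehicles," in *Proc. IEEE Conf. Decision and Control*, 2005.

[7] H.-L. Choi, L. Brunet, and J. P. How, "Consensus-based decentralized auctions for robust task allocation," *IEEE Trans. Robotics*, vol. 25, 2009.

[8] P. Vijay *et al.*, "CARE: Communication-free planning using adaptive regions of engagement for perimeter defense," arXiv:2611.40618.

[9] A. Drucker, F. Kuhn, and R. Oshman, "The communication complexity of distributed task allocation," in *Proc. PODC*, 2012.

[10] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, "Coordination complexity: Small information coordinating large populations," arXiv:1508.03735.

[11] W. M. Hoza and A. R. Klivans, "Preserving randomness for adaptive algorithms," in *Proc. APPROX/RANDOM*, 2018.

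[12] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, "List and certificate complexities in replicable learning," arXiv:2304.02240.

[13] Z. Chase, S. Moran, and A. Yehudayoff, "Stability and replicability in learning," in *Proc. FOCS*, 2023.

[14] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge Univ. Press, 1997.

[15] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, 1986.

[16] L. Lamport, "Buridan's principle," *Foundations of Physics*, vol. 42, 2012.

[17] A. Hatcher, *Algebraic Topology*. Cambridge Univ. Press, 2002.

[18] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton Univ. Press, 1941.

[19] D. Gale, "Equilibrium in a discrete exchange economy with money," *Int. J. Game Theory*, vol. 13, 1984.

[20] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.
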